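# Worst-Case Rates of Federated Smoothing Proximal Gradient for Quantile Regression with Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated smoothing proximal gradient (FSPG) algorithm of Mirzaeifard, Ghaderyan and Werner fits MCP- or SCAD-penalized quantile regression through a Huber approximation whose width decays as $k^{-d}$. Its analysis gives the sub-gradient rate $k^{-(1-d)/2}$. This paper asks how far that rate can be improved, uniformly over well-conditioned data. With three or more predictors, it is optimal up to a constant for every $d$. With one predictor and no intercept, the exponent doubles. With two predictors and no intercept, the schedule causes two transitions. The optimal exponent is $(1-d)/2$ for $d\ge 1/3$ and $2/3-d$ for $1/6\le d\le 1/3$. For $d<1/6$ the second formula fails, because the shrinking width can itself drive the iterates around a closed curve. In that range, decreasing the smoothing is polynomially slower in the worst case than keeping it fixed.

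## I. Introduction

Quantile regression with the minimax concave penalty (MCP) [2] or the smoothly clipped absolute deviation (SCAD) [3] is neither smooth nor convex. In FSPG [1], the clients send gradients of a smoothed check loss and the server takes a proximal step. The smoothing width and the step size both decay as $k^{-d}$, with $d\in(0,1)$. The rates stated in [1] are $o(k^{-(1-d)/2})$ for a sub-gradient and $o(k^{-(1+d)/2})$ for the change in the coefficients. As in other work on variable smoothing [4], they come from a descent inequality that makes little use of the regression structure. One might therefore hope for better exponents when the predictors are few and well conditioned.

Existing lower bounds do not settle this question. The slow examples for steepest descent in [5], [6] have unbounded iterates. The oracle bounds of [7] need a growing dimension, and the fixed-dimension bounds of [8]–[10] are free to choose any smooth objective. The non-convergent variable smoothing examples of [11] also rely on a freely chosen smooth term. In our setting the loss and the penalty are prescribed, and only the data can be chosen. Moreover, smoothing blurs the objective by a different amount in every round.

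This paper studies the smallest sub-gradient norm in rounds $K,\dots,2K$, in the worst case over well-conditioned data with $P$ predictors.

| Predictors | Schedule | Worst-case norm |
|---|---|---|
| $P\ge3$ | $0<d<1$ | $\Theta(K^{-(1-d)/2})$ |
| $P=2$ | $1/3\le d<1$ | $K^{-(1-d)/2+o(1)}$ |
| $P=2$ | $1/6\le d\le1/3$ | $K^{-2/3+d+o(1)}$ |
| $P=2$ | $0<d<1/6$ | between $K^{-3(1-d)/5-o(1)}$ and $O(K^{-1/2})$ |
| $P=1$ | $0<d<1$ | $\Theta(K^{-(1-d)})$ |

The table refers to regression without an intercept. Its first two rows, and all of its lower bounds, also hold with the unpenalized intercept of [1]. The hard data depend on $K$, so we make no claim about the limit $k\to\infty$ on one fixed data set. Our contributions are the following:

- We construct regression data whose smoothed objective is a prescribed function of both the coefficients and the smoothing width.
- We show that three predictors and $O(K^{1-d})$ samples suffice to attain both exponents of [1].
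- We find the exponent for two predictors when $d\ge1/6$. The upper bound counts encounters between the iterates and the moving breakpoints of the Huber function.
- We show that the threshold $1/6$ is sharp, by a mechanism that cannot occur for a fixed objective.

Several ingredients are classical. The recursive curve follows the idea of Whitney's function that is non-constant on an arc of critical points [12]. Covering near-critical points by cells on which the function is almost polynomial goes back to Yomdin [13]. Fourier superposition of ridge functions, followed by sampling, is due to Barron [14] and Breiman [15]. We also use Richardson extrapolation and phase locking in the sense of Adler [16].

Section II fixes the setting and Section III builds the data. Sections IV and V prove the lower and upper bounds, and Section VI concludes.

***Mathematical Notations***: The norm $\|\cdot\|$ is Euclidean, $w=(w_1,w_\perp)$, $e_p$ is a coordinate vector, and $\operatorname{sinc}u=(\sin u)/u$. Superscripts index iterates. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on the fixed parameters of the problem, the algorithm and the construction. They never depend on $K$ or on the data.

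## II. Preliminaries

### A. Sparse Quantile Regression Framework

The server adds the clients' gradients, so the allocation of the samples $(x_i,y_i)\in\mathbb R^P\times\mathbb R$ to clients is irrelevant. Fix a rational quantile level $\tau\in(0,1)$. The smoothed absolute value of [1] can be written as
$$H_\mu(u)=\frac1{2\mu}\int_{-\mu}^{\mu}|u+v|\,dv .$$
After division by $n$, the smoothed objective is $F_\mu=L_\mu+\Pi$, where
$$L_\mu(w)=\frac1n\sum_{i=1}^n\Big[\tfrac12H_\mu(y_i-x_i^\top w)+(\tau-\tfrac12)(y_i-x_i^\top w)\Big]$$
and $\Pi\ge0$ is MCP or SCAD with parameters $\lambda,\gamma$.

Put $\rho=1/\gamma$ and $\Omega=(0,\gamma\lambda)^P$ for MCP. Put $\rho=1/(\gamma-1)$ and $\Omega=(\lambda,\gamma\lambda)^P$ for SCAD. The penalty is $\rho$-weakly convex and has Hessian $-\rho I$ on $\Omega$. It is piecewise quadratic, with breaks only where some $w_p\in\{0,\pm\lambda,\pm\gamma\lambda\}$.

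The class $\mathcal D_P$ consists of all data sets, of any size, and initial points with
$$\frac1n\sum_i\|x_i\|^2\le M,\quad \frac1n\sum_i|y_i|\le M,\quad \frac1n\sum_i|x_i^\top v|\ge\frac{\|v\|}{M}\ \ \forall v,\quad \|w^0\|\le M. \tag{1}$$
Here $M\ge\max\{M_0,4\beta\rho\}$ is fixed, $\beta$ is the initial smoothing width, and $M_0$ comes from Lemma 2. The third condition excludes the trivial slow example in which a tiny predictor lets a coefficient travel very far. In the model with an intercept, $x_i$ is replaced by $(x_i,1)$ and the last coefficient is not penalized.

### B. Smoothing Proximal Gradient

Let $\mu_k=\beta k^{-d}$ and $\eta_k=\eta k^{-d}$, with $0<\eta\le2\beta/M$. In the notation of [1], $\eta_k=n/\sigma^{(k)}$, and this choice meets the step size condition of that algorithm. The iteration is
$$w^k=\arg\min_w\ \langle\nabla L_{\mu_k}(w^{k-1}),w\rangle+\Pi(w)+\frac{\|w-w^{k-1}\|^2}{2\eta_k}. \tag{2}$$
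The sub-gradient studied in [1], divided by $n$, is
$$\kappa^k=\nabla L_{\mu_{k+1}}(w^k)-\nabla L_{\mu_k}(w^{k-1})-\frac{w^k-w^{k-1}}{\eta_k}\in\partial F_{\mu_{k+1}}(w^k). \tag{3}$$
Define
$$R_P(K)=\sup_{\mathcal D_P}\ \min_{K\le k\le2K}\|\kappa^k\|,\qquad E_k=F_{\mu_{k+1}}(w^k).$$
We first record a uniform version of the descent argument of [1].

**Lemma 1.** *On $\mathcal D_P$, with or without an intercept, $\|w^k\|\lesssim1$, $0\le E_k\lesssim1$, and*
$$E_{k-1}-E_k\ge\frac{\|w^k-w^{k-1}\|^2}{4\eta_k},\qquad \|\kappa^k\|\le\frac{2\|w^k-w^{k-1}\|}{\eta_k}+\frac Ck. \tag{4}$$
*Some $k\in[K,2K]$ satisfies both $\|w^k-w^{k-1}\|\lesssim K^{-(1+d)/2}$ and $\|\kappa^k\|\lesssim K^{-(1-d)/2}$.*

*Proof.* The gradient of $L_\mu$ is $M/(2\mu)$-Lipschitz. For $\mu'\le\mu$,
$$0\le L_\mu-L_{\mu'}\le\frac{\mu-\mu'}4,\qquad \|\nabla L_\mu-\nabla L_{\mu'}\|\lesssim\frac{\mu-\mu'}{\mu}. \tag{5}$$
Up to an additive constant, the function in (2) majorizes $F_{\mu_k}$ and agrees with it at $w^{k-1}$. It is $1/(2\eta_k)$-strongly convex because $\eta_k\rho\le1/2$. This gives the first inequality in (4), and (3) and (5) give the second.

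By (1), $E_0\lesssim1$ and $F_\mu(w)\ge\min\{\tau,1-\tau\}(\|w\|/M-M)$, which bounds the iterates. Finally, apply (4) at an index $k\in[K,2K]$ with $E_{k-1}-E_k\lesssim1/K$. ∎

### C. Fourier Norms

If $f(w)=\int e^{\mathrm i\xi^\top w}d\hat f(\xi)$ for a complex measure $\hat f$, put $[f]_p=\int(1+\|\xi\|)^p\,d|\hat f|$. These norms are submultiplicative. They are finite for smooth functions that are periodic or compactly supported. For $p\ge1$, Minkowski's inequality for independent frequencies with laws $|\hat f_j|/[f_j]_0$ gives
$$\Big[\prod_jf_j\Big]_p\le\prod_j[f_j]_0\cdot\Big(\sum_j\big([f_j]_p/[f_j]_0\big)^{1/p}\Big)^p. \tag{6}$$

## III. Regression Data with Prescribed Smoothed Objectives

A *design* is a pair $(\nu,\psi)$, where $\nu$ is a finite positive measure on pairs $(x,y)$ and $\psi$ is a quadratic polynomial. Its *potential* and its *cost* are
$$V_\mu(w)=\tfrac12\int H_\mu(y-x^\top w)\,d\nu+\psi(w),\qquad \int(1+\|x\|^2+|y|)\,d\nu+\|\nabla\psi(0)\|+\|\nabla^2\psi\|.$$
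When designs are added, potentials add and costs are subadditive. We ignore terms of a potential that do not depend on $w$. The next lemma turns any cheap design into data.

**Lemma 2.** *There are $c_0,M_0>0$, depending only on $\tau,\lambda,\gamma,\beta,P$, with the following property. For every design of cost at most $c_0$ and every $\varsigma\in(0,1)$, some data set with $n\lesssim\varsigma^{-2}$ satisfies (1) with $M=M_0$ for all $w^0\in\Omega$, and*
$$\|\nabla F_\mu(w)-\nabla V_\mu(w)\|\le\varsigma\qquad(w\in\Omega,\ 0<\mu\le\beta). \tag{7}$$
*The data also satisfy (1) with an intercept, and an intercept initialized at zero stays at zero.*

*Proof.* For small $c_0$, on $\Omega$ we have
$$\psi-\Pi=\text{const}+\sum_{p=1}^P\tfrac12h_p(v_p^\top w-z_p)^2,$$
with orthonormal $v_p$, with $h_p\in[\rho/2,2\rho]$, and with $|v_p^\top w-z_p|\le C$.

For each $p$, add to $\nu$ the measure with $x=av_p$ and with $y$-density $h_p/a^2$ on $|y-az_p|\le Ca+\beta$. On $\Omega$, its potential is the $p$th summand for every $\mu\le\beta$. Its mass tends to zero as $a\to\infty$. Let $\pi_0=1-|2\tau-1|$, take $c_0\le\pi_0/2$, and fix $a$ so that the total mass is at most $\pi_0$. Add an atom at $(0,0)$ to make the mass exactly $\pi_0$.

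Draw $n'$ independent pairs from the normalized measure. Include each pair together with $(-x,-y)$, which cancels the linear part of the check loss. Complete the data set to $n=2n'/\pi_0$ samples with copies of $(0,-\beta\operatorname{sgn}(2\tau-1))$, choosing $n'$ so that $n$ is an integer. Then $\mathbb E\nabla F_\mu=\nabla V_\mu$ on $\Omega$.

For a VC-subgraph class with envelope $G$, the expected uniform error of the empirical mean is at most $C\|G\|_{L^2}/\sqrt{n'}$, where $C$ depends only on the VC index [17, Theorems 2.6.7 and 2.14.1]. The functions $x_pH_1'((y-x^\top w)/\mu)$ form such a class, with envelope $\|x\|$. Indeed, each is a fixed function times a fixed monotone transform of a member of a finite-dimensional space [17, Lemmas 2.6.15 and 2.6.18]. Thus (7) holds with probability at least $0.9$ for some $n'\asymp\varsigma^{-2}$.

Markov's inequality gives the two moment bounds in (1) with probability at least $0.9$. Each value $x=av_p$ has probability bounded below, so the third bound also holds with probability at least $0.9$. Fix an outcome with all three properties.

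By symmetry, the average of $|x_i^\top v+v_0|$ is at least $|v_0|$ and at least the average of $|x_i^\top v|$. This gives (1) with an intercept, after enlarging $M_0$. At zero intercept, the Huber terms of mirrored samples cancel in the intercept derivative. The added copies contribute $\tau-\frac12$, and the linear part contributes $\frac12-\tau$. ∎

If $w^{k-1}$ and the right-hand side below lie in $\Omega$, the optimality condition of (2) gives
$$w^k=w^{k-1}-\alpha_k\nabla F_{\mu_k}(w^{k-1}),\qquad \alpha_k=\frac{\eta_k}{1-\rho\eta_k}, \tag{8}$$
and $\kappa^k=\nabla F_{\mu_{k+1}}(w^k)$.

Until the end of Section IV, we translate and rescale the coordinates so that $\Omega$ contains a box $[-W,W]^P$ of fixed size, and we take $w^0=0$. This changes costs, gradients and $\alpha_k$ by constant factors. The threshold $c_0$ then depends on $W$, but $M_0$ does not.

We next compute the cost of a given potential. The length of a predictor controls how strongly smoothing acts on that sample.

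**Lemma 3.** *Let $f$ be smooth and compactly supported. The following potentials are attained on the box.*

*(a) Let $\mathcal A_t$ be the Fourier multiplier $\operatorname{sinc}(t\|\xi\|)$. For real $f$ and $a\ge1$, a design of cost $\lesssim a[f]_2$ has potential $\mathcal A_{\mu/a}f$ for all $\mu\le\beta$.*

*(b) Let $\bar\mu\le\beta$, and let $tg(t)=\sum_{j\ge1}g_j\sin jt$ with rapidly decaying complex $g_j$. Some design has potential $\operatorname{Re}(g(\mu/\bar\mu)f)$ for all $\mu\le\bar\mu$, and cost*
$$\lesssim\bar\mu[f]_3\sum_j|g_j|+\bar\mu^{-1}[f]_2\sum_jj^3|g_j| .$$

*Proof.* Fix $c\in\mathbb C$, $\xi\ne0$ and $a>0$, and put
$$\varphi(u)=\operatorname{Re}\big(ce^{\mathrm i\|\xi\|u/a}\big)+\frac{|c|\|\xi\|^2u^2}{2a^2}.$$
Then $0\le\varphi''\le2|c|\|\xi\|^2/a^2$. Take $x=a\xi/\|\xi\|$, and give $y$ the density $\varphi''$ on $[-Y,Y]$, where $Y=\sqrt PWa+\bar\mu$. For $|u|\le Y$,
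$$\tfrac12\int_{-Y}^Y|y-u|\varphi''(y)\,dy=\varphi(u)-\tfrac12\big(\varphi'(Y)+\varphi'(-Y)\big)u+\text{const}.$$
Average this over $u\in[x^\top w-\mu,x^\top w+\mu]$. The non-constant polynomial part does not depend on $\mu$, and we cancel it with $\psi$. For $\mu\le\bar\mu$, the resulting potential is
$$\operatorname{sinc}(\mu\|\xi\|/a)\operatorname{Re}\big(ce^{\mathrm i\xi^\top w}\big).$$
The cost is $\lesssim|c|\|\xi\|^2(a+\bar\mu)(1+a^{-2})+|c|(1+\|\xi\|)^2$.

For (a), take $\bar\mu=\beta$ and integrate with $c=d\hat f(\xi)$.

For (b), take $a=\bar\mu\|\xi\|/j$ and $c=jg_j\,d\hat f(\xi)$, integrate, and sum over $j$. The multipliers add up to $\sum_jjg_j\operatorname{sinc}(j\mu/\bar\mu)=g(\mu/\bar\mu)$. The cost per unit of $|g_j|\,d|\hat f|$ is
$$\lesssim(\|\xi\|+j)\big(\bar\mu\|\xi\|^2+j^2/\bar\mu\big)+j(1+\|\xi\|)^2,$$
which gives the stated bound. ∎

Our potentials will guide the iterates along a long curve $\Gamma$. A pair of smooth functions $(S,D)$ is an *$r$-channel* around $\Gamma$ if the following holds within distance $r$ of $\Gamma$. The function $D$ is the squared distance to $\Gamma$, the function $S$ is the arclength coordinate of the nearest point, and
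$$\big|\|\nabla S\|-1\big|\le0.01,\qquad\|\nabla^2S\|\le1/r,\qquad\|\nabla^2D\|\le4 .$$
In this region, $\nabla S\perp\nabla D$ and $\|\nabla D\|=2\sqrt D$.

**Lemma 4.** *Let $\operatorname{dist}(w,\Gamma)\le r/2$ and $v=-b\nabla S(w)+\nabla D(w)/r+e$, with $|b|\le1$ and $\|e\|\le0.01$. If $0\le h\le r/1000$ and $w^+=w-hv$, then*
$$\operatorname{dist}(w^+,\Gamma)\le r/2,\qquad|S(w^+)-S(w)-hb|\le h/20,\qquad\|v\|\ge|b|-0.02 .$$

*Proof.* Since $\|v\|\le3$, the step stays within distance $r$ of $\Gamma$. With $u=\sqrt{D(w)}$, Taylor's formula gives
$$D(w^+)\le u^2(1-4h/r)+0.02hu+18h^2\le r^2/4-hr+0.028hr\le r^2/4.$$
The same formula bounds the error in $S$ by $(0.0201+0.0101+0.0045)h$. The last claim follows from orthogonality. ∎

It remains to build long channels with small Fourier norms. We do so by making each level of the construction a product of periodic functions and one cutoff.

Let $P\ge2$ and $\mathcal C=[-\frac14,\frac14]^P$. Let $\theta$ be a smooth function of $w_1$ that equals $0$ for $w_1\le-\frac18$ and $1$ for $w_1\ge\frac18$. For an integer $B\ge200$, put
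$$Z=\{z\in\mathbb Z^P:\|z\|_\infty\le B/10,\ z_p=0\text{ for }p>3\},\qquad N=|Z|.$$
Then $(B/10)^{P'}\le N\le B^{P'}$, where $P'=\min\{P,3\}$.

**Lemma 5.** *There is $A\ge2$, depending only on $P$, and for each $B$ there is $\varrho\in(0,0.1)$, such that the following holds for all $J\ge1$. Some curve $\Gamma_J$ agrees with the axis $\mathbb Re_1$ outside $\mathcal C$, has excess length $\ell_J\asymp(N/B)^J$, and has a $\varrho B^{-J}$-channel*
$$S_J=w_1+\ell_J\theta+\sum_{l=0}^{J-1}S_{J,l},\qquad D_J=\|w_\perp\|^2+\sum_{l=0}^{J-1}D_{J,l}.$$
*The functions $S_{J,l}$ and $D_{J,l}$ are smooth and supported in the interior of $\mathcal C$. For each integer $p\ge0$, uniformly in $J$ and $l$,*
$$[S_{J,l}]_p\lesssim\ell_J(A/N)^lB^{lp},\qquad[D_{J,l}]_p\lesssim(A/B^2)^lB^{lp}. \tag{9}$$

*Proof.* *The first level:* Fix a smooth $\chi$ that equals $1$ on $[-\frac18,\frac18]^P$ and is supported in $[-\frac16,\frac16]^P$. Consider the disjoint cubes $\mathcal C_z=(z+\mathcal C)/B$, $z\in\mathbb Z^P$, that meet its support. Call a cube *used* if $z\in Z$. We have $\chi=1$ on the used cubes.

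Choose a smooth simple curve $\Gamma$ that agrees with the axis outside a compact subset of the interior of $\mathcal C$. It crosses each used cube once, along its central line in direction $e_1$, is straight near that cube, and avoids the unused cubes. In the plane, enter through the gap below the bottom row, traverse each row from left to right, return through the gap between rows, and leave above the top row. For $P\ge3$, the connecting arcs can be made disjoint by general position. Let $\ell>0$ be the excess length.

A partition of unity gives smooth functions $S,D,G$ with the following properties, which agree where they overlap:

- Outside a compact subset of the interior of $\mathcal C$, $S=w_1+\ell\theta$, $D=\|w_\perp\|^2$ and $G=\theta$.
- Near the $i$th used cube $\mathcal C_z$, $S=w_1+\text{const}$, $D=\|(w-z/B)_\perp\|^2$ and $G=(i-1+\theta(Bw-z))/N$.
- Near the rest of $\Gamma$, $S$ is the arclength coordinate, $D$ is the squared distance, and $G$ is locally constant.

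Choose $\varrho$ so that $(S,D)$ is a $\varrho$-channel and all the neighborhoods and gaps above have width at least $10\varrho$.

*The recursion:* Let $\mathcal Tg=\chi\sum_{z\in\mathbb Z^P}g(B\,\cdot-z)$. Start with the axis $\Gamma_0$ and with $S_0=w_1$, $D_0=\|w_\perp\|^2$, $\ell_0=0$. Obtain $\Gamma_{J+1}$ from $\Gamma$ by replacing its segment in each used cube with $(z+\Gamma_J\cap\mathcal C)/B$. Then $\ell_{J+1}=\ell+(N/B)\ell_J$. Set
$$S_{J+1}=S+\tfrac NB\ell_JG+B^{-1}\mathcal T(S_J-w_1-\ell_J\theta),\qquad D_{J+1}=D+B^{-2}\mathcal T(D_J-\|w_\perp\|^2).$$
Near a used cube, these functions equal $B^{-1}S_J(Bw-z)+\text{const}$ and $B^{-2}D_J(Bw-z)$. Near the rest of the curve, they equal $S+\text{const}$ and $D$. The channel property is local and respects this scaling, so it follows by induction.

*The norms:* Unrolling the recursion gives
$$S_{J,l}=B^{-l}\mathcal T^l\big(S-w_1-\ell\theta+\tfrac NB\ell_{J-1-l}(G-\theta)\big),\qquad D_{J,l}=B^{-2l}\mathcal T^l(D-\|w_\perp\|^2).$$
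Let a tilde denote periodization over $\mathbb Z^P$. Since $B$ is an integer, for $l\ge1$ we have
$$\mathcal T^lg(w)=\chi(w)\,\tilde\chi(Bw)\cdots\tilde\chi(B^{l-1}w)\,\tilde g(B^lw).$$
By (6), $[\mathcal T^lg]_p\lesssim A^lB^{lp}$ for each fixed $g$, where $A=\max\{2,[\chi]_0,[\tilde\chi]_0\}$. This proves (9). ∎

## IV. Lower Bound Proofs

Fine channels are expensive while the smoothing is strong. We therefore place channels in series, so that the iterates reach the finer ones later.

Fix $\delta\in(0,1)$, a number $I$ of channels, and a base $B$. Put $q=d/(1-d)$. Given depths $1\le J_1\le\dots\le J_I=J$ and a slope $\epsilon>0$, let $J_0=0$ and define, for $1\le i\le I$ and $0\le l<J_i$,
$$b_{i,l}=\epsilon A^l\big(\ell_{J_i}(B^2/N)^l+B^J\big),\qquad a_{i,l}=1+B^l\epsilon^{-\delta}\Big(\frac{\epsilon}{1+\ell_{J_{i-1}}}\Big)^{q}.$$

**Lemma 6.** *There is $c>0$, independent of $\epsilon$, $K$ and the depths, with the following property. If*
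$$\sum_{i,l}a_{i,l}b_{i,l}\le c\qquad\text{and}\qquad\epsilon K^{1-d}\le c\,\ell_J, \tag{10}$$
*then some instance in $\mathcal D_P$ with $n\lesssim\epsilon^{-2}$ has $\|\kappa^k\|\gtrsim\epsilon$ and $\|w^{k+1}-w^k\|\gtrsim\epsilon k^{-d}$ for all $1\le k\le2K$.*

*Proof.* *The target:* Take $W=I+2$. For each $i$, replace the axis in $ie_1+\mathcal C$ by a translate of $\Gamma_{J_i}\cap\mathcal C$. Add the corresponding translates of $S_{J_i}-w_1$ to $w_1$, and those of $D_{J_i}-\|w_\perp\|^2$ to $\|w_\perp\|^2$. This gives an $r$-channel $(S,D)$ with $r=\varrho B^{-J}$. On the box,
$$f:=\epsilon(-S+D/r)=\epsilon(-w_1+\|w_\perp\|^2/r)+\sum_{i,l}f_{i,l},$$
where $f_{i,l}$ collects level $l$ of the $i$th insertion. We include the $\theta$ term in $f_{i,0}$, after cutting it off outside the box. Then $f_{i,l}$ vanishes for $w_1\le i-\frac14$, and $[f_{i,l}]_p\lesssim b_{i,l}B^{l(p-2)}$ by (9).

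*The data:* Fix an integer $j_0\ge1/\delta$. Choose weights with $\sum_{j=1}^{j_0}\omega_j=1$ and $\sum_j\omega_jj^{-2s}=0$ for $1\le s<j_0$. Then
$$\Big|\sum_j\omega_j\operatorname{sinc}(u/j)-1\Big|\lesssim u^{2j_0}\qquad(u\in\mathbb R). \tag{11}$$
Apply Lemma 3(a) to $\omega_jf_{i,l}$ with $a=(1+4\beta)ja_{i,l}$, and let $V^{i,l}_\mu$ be the sum of these potentials over $j$. Add all these designs and the quadratic part of $f$. The total cost is $\lesssim\sum a_{i,l}b_{i,l}$. For small $c$, Lemma 2 therefore supplies data with gradient error at most $\epsilon/200$.

The function $t\mathcal A_tg$ solves the wave equation with initial value $0$ and initial velocity $g$. By finite speed of propagation, $\mathcal A_t$ enlarges supports by at most $t$. Here $t=\mu/a\le1/4$, so
$$V^{i,l}_\mu=f_{i,l}=0\qquad(w_1\le i-\tfrac12,\ \mu\le\beta). \tag{12}$$
On the other hand, if $\mu\lesssim(\epsilon/(1+\ell_{J_{i-1}}))^q$, then (11) gives, throughout the box,
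$$\|\nabla V_\mu^{i,l}-\nabla f_{i,l}\|\lesssim(\mu/a_{i,l})^{2j_0}[f_{i,l}]_{2j_0+1}\lesssim\epsilon^2b_{i,l}. \tag{13}$$

*The iterates:* We show by induction, for $k\le2K+1$, that $w^k$ is within $r/2$ of the curve and
$$0\le S(w^k)\le2\epsilon\sum_{j\le k}\alpha_j\lesssim\epsilon k^{1-d}.$$
Suppose this holds for some $k\le2K$. By (10), $S(w^k)\le\ell_J$, so $w^k\in[-1,I+1]^P$.

If $w^k_1>i-\frac12$, then $S(w^k)\ge\frac14+\ell_{J_{i-1}}$. The bound on $S(w^k)$ then forces $\mu_{k+1}\lesssim(\epsilon/(1+\ell_{J_{i-1}}))^q$. Thus either (12) or (13) applies to each $i$, and
$$\|\nabla F_{\mu_{k+1}}(w^k)-\nabla f(w^k)\|\le\epsilon/100 .$$
Also $\alpha_{k+1}\epsilon\le r/1000$, because $\epsilon B^J\le c$. By (8), Lemma 4 applies with $b=1$ and $h=\alpha_{k+1}\epsilon$. It completes the induction and gives both lower bounds. ∎

With three predictors, a single channel is enough.

**Theorem 1 (Three or More Predictors).** *Let $P\ge3$ and $d\in(0,1)$. For every large $K$, some instance in $\mathcal D_P$ with $n\lesssim K^{1-d}$ satisfies*
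$$\|\kappa^k\|\gtrsim K^{-(1-d)/2},\qquad\|w^{k+1}-w^k\|\gtrsim K^{-(1+d)/2}\qquad(1\le k\le2K).$$
*In particular, $R_P(K)\asymp K^{-(1-d)/2}$.*

*Proof.* Take $I=1$ and $\delta=\min\{q,1\}/3$. Since $N\ge B^3/1000$, we can fix $B$ with $2AB^2\le N$ and $1000A\le(N/B)^\delta$. Summing geometric series gives
$$\sum_lb_{1,l}\lesssim\epsilon\ell_J,\qquad\sum_lB^lb_{1,l}\lesssim\epsilon\ell_J(1000A)^J\lesssim\epsilon\ell_J^{1+\delta}.$$
The first sum in (10) is therefore $\lesssim\epsilon\ell_J(1+\epsilon^{q-\delta}\ell_J^\delta)$. Choose the least $J$ with $\ell_J\ge K^{(1-d)/2}$, and let $\epsilon=c'/\ell_J$. Both conditions in (10) hold for a small constant $c'$. Lemma 6 gives the lower bounds, and Lemma 1 gives the upper bound. ∎

**Remark 1.** The experiments of [1] favor $d=1/2$. For this value, Theorem 1 says that three predictors and $O(n)$ samples can keep the sub-gradient at order $n^{-1/2}$ or above for $n^2$ rounds.

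In the plane, the cost of resisting the smoothing becomes the binding constraint when $d<1/3$.

**Theorem 2 (Two Predictors).** *For every $d\in(0,1)$,*
$$R_2(K)\ge K^{-\max\{(1-d)/2,\ 2/3-d\}-o(1)}.$$

*Proof.* Fix $s\in(0,1)$ with $(2-q)s<1+q$. For a small $\delta$, take $I\ge1/\delta$ and $B$ with $100A\le B^\delta$. Put $s_i=is/I$ and $J_i=\lceil s_i\log_B(1/\epsilon)\rceil$. Since $B^2/100\le N\le B^2$,
$$\ell_J\gtrsim\epsilon^{-s+\delta},\qquad1+\ell_{J_{i-1}}\gtrsim\epsilon^{-s_i+2\delta},\qquad\sum_lb_{i,l}\lesssim\epsilon^{1-s-\delta}.$$
It follows that
$$\sum_{i,l}a_{i,l}b_{i,l}\lesssim\epsilon^{1-s-\delta}+\max_i\epsilon^{1+q-s-(1-q)s_i-2(1+q)\delta}.$$
The affine function $u\mapsto1+q-s-(1-q)u$ is positive at $u=0$ and at $u=s$. For small $\delta$, the sum therefore tends to zero with $\epsilon$. The second condition in (10) holds for $\epsilon=c'K^{-(1-d)/(1+s-\delta)}$, so Lemma 6 applies.

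The supremum of the admissible $s$ is $1$ if $d\ge1/3$, and $(1+q)/(2-q)$ otherwise. The corresponding values of $(1-d)/(1+s)$ are $(1-d)/2$ and $2/3-d$. ∎

The preceding data were built to hide the change in $\mu$ from the iterates. The next construction uses that change to move them.

**Theorem 3 (Motion Driven by the Schedule).** *If $d<1/6$, then $R_2(K)\ge K^{-3(1-d)/5-o(1)}$.*

*Proof.* Fix a small $\delta>0$, a base $B$ with $100A\le B^\delta$, and $W=10$. Put
$$T=K^{1-d},\quad\bar\mu=3\mu_K,\quad X=B^J\asymp T^{3/10}\bar\mu^{-1/2},\quad\epsilon=T^{-3/5}X^{-2\delta},\quad r=\varrho/X .$$

*A closed channel:* Fix a smooth simple closed curve in $[-4,4]^2$ whose part in $[-2,2]^2$ is the horizontal axis. Insert $\Gamma_J$ in $e_1+\mathcal C$. The new curve has length $\Lambda\asymp\ell_J$, so $X^{1-\delta}\lesssim\Lambda\lesssim X$.

Use the functions of Lemma 5 near this cube, and arclength and squared distance along the rest of the curve. For large $K$, this gives an $r$-channel $(S,D)$, with $S$ defined modulo $\Lambda$ and $S(0)=0$. Both functions are defined on a fixed neighborhood of the cube and the original curve. Let $\zeta$ be a fixed cutoff supported in that neighborhood and equal to $1$ on a smaller one. Set
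$$f_1=-\frac{\epsilon\Lambda}{2\pi}\,\zeta\,e^{-2\pi\mathrm iS/\Lambda},\qquad f_2=\frac{\epsilon\,\zeta D}{r}.$$

The function $\zeta e^{-2\pi\mathrm iS/\Lambda}$ has two factors. One has fixed support and derivatives bounded uniformly in $J$. The other is a translate of $e^{\mathrm iu}$, where $u=-2\pi\sum_lS_{J,l}/\Lambda$. By (9), $[u]_0\lesssim1$. Applying (6) to the exponential series gives $[e^{\mathrm iu}]_p\lesssim1+[u]_p$. Hence (9) yields
$$[f_1]_p+[f_2]_p\lesssim\epsilon X^{p-1+\delta}\qquad(p=2,3). \tag{14}$$

*A rotating potential:* Let $\Phi(t)=\pi/6+m(1/3-t)$. Choose $m\asymp\epsilon T/\Lambda$ so that, for $k\asymp K$,
$$\upsilon_k:=\frac{\Lambda m(\mu_{k+1}-\mu_{k+2})}{2\pi\epsilon\,\alpha_{k+1}\bar\mu}=(0.6+o(1))\frac Kk. \tag{15}$$
Then
$$K^{(1-6d)/10}X^{-2\delta}\lesssim m\lesssim T^{2/5}X^{-1-\delta}.$$
Since $d<1/6$, we have $m\to\infty$ when $\delta$ is small.

Take a smooth $g_0$ with values in $[0,1]$ that equals $1$ on $[\frac17,\frac13]$, is supported in $[\frac18,\frac13+\frac1{100m}]$, and satisfies $\|g_0^{(l)}\|_{L^1}\lesssim m^{l-1}$ for $l\ge1$. Integration by parts bounds the Fourier transform of $tg_0(t)$ at frequency $\omega$ by $C(1+|\omega|)^{-1}(1+|\omega|/m)^{-5}$. For both $g=g_0e^{\mathrm i\Phi}$ and $g=g_0$, the sine coefficients of $tg(t)$ on $[0,\pi]$ therefore satisfy $\sum_{j\ge1}j^p|g_j|\lesssim m^p\log m$ for $0\le p\le3$.

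Apply Lemma 3(b) to $(g_0e^{\mathrm i\Phi},f_1)$ and to $(g_0,f_2)$. By (14), the total cost is
$$\lesssim\big(\bar\mu\epsilon X^{2+\delta}+\bar\mu^{-1}m^3\epsilon X^{1+\delta}\big)\log m\lesssim X^{-\delta}\log m=o(1).$$
In particular, the gradient of this potential on the box is $o(1)$ for every $\mu\le\beta$. For $t=\mu/\bar\mu\le1$, it vanishes on the box whenever $g_0(t)=0$. In the channel, it equals
$$\epsilon g_0(t)\big(-\sin\phi\,\nabla S+\nabla D/r\big),\qquad\phi=\Phi(t)-2\pi S/\Lambda. \tag{16}$$

*The early rounds:* For $p=1,2$, add atoms of a small fixed mass $c_1$ at
$$(x,y)=(\beta e_p,\ \pm7\beta)\qquad\text{and}\qquad(x,y)=(\bar\mu e_p/100,\ \pm0.6\bar\mu).$$
Each pair adds an even convex function of $w_p$. The derivative for the first pair is zero when $|w_p|\le6$, and equals $c_1\beta\operatorname{sgn}w_p$ when $|w_p|\ge8$. On the box, the derivative for the second pair is zero when $\mu\le\bar\mu/2$, and equals $10^{-4}c_1\bar\mu^2w_p/\mu$ when $\mu\ge0.7\bar\mu$. It is always $O(\bar\mu|w_p|)$.

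Choose $c_1$ so that Lemma 2 applies and $2c_1\beta\alpha_1\le1$. Only finitely many rounds matter, and they depend continuously on the gradient errors. We may thus analyze (8) with $\varsigma=0$, and choose a sufficiently small $\varsigma>0$ afterwards.

The first pairs keep all iterates in $[-9,9]^2$. While $\mu_k\le\bar\mu$ and the support of $g_0$ has not yet been reached, each step multiplies each coordinate by a number in $[0,1]$. There are $\asymp K$ rounds with $0.7\bar\mu\le\mu_k\le\bar\mu$, and in these the factor is at most $1-cK^{-2d}$. On reaching the support of $g_0$, the iterate therefore has norm $O(e^{-cK^{1-2d}})=o(r)$.

*Phase locking:* From then on, only (16) acts. The cost estimate shows that $\epsilon X=o(1)$, so Lemma 4 keeps the iterates within $r/2$ of the curve. Follow $S$ continuously along the steps, and let $\phi_k=\Phi(\mu_{k+1}/\bar\mu)-2\pi S(w^k)/\Lambda$. Lemma 4 also gives
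$$\phi_{k+1}-\phi_k=\frac{2\pi\epsilon\alpha_{k+1}}\Lambda\Big(\upsilon_k-g_0(\mu_{k+1}/\bar\mu)(\sin\phi_k+\varepsilon_k)\Big),\qquad|\varepsilon_k|\le0.05 .$$
These increments are $o(1)$.

While $\mu_{k+1}/\bar\mu$ crosses $[\frac13,\frac13+\frac1{100m}]$, the phase $\Phi$ moves by $0.01+o(1)$ and $\upsilon_k=0.6+o(1)$. The lag $\phi_k$ moves by at most three times as much as $\Phi$, so it ends within $0.05$ of $\pi/6$.

After that, $g_0=1$ up to $k=2K$, and $\upsilon_k\in[0.29,0.61]$ by (15). The increment is positive when $\sin\phi_k\le0.23$ and negative when $\sin\phi_k\ge0.67$. Hence $\phi_k$ stays in $[\arcsin0.2,\arcsin0.7]$. Lemma 4 now gives $\|\kappa^k\|\gtrsim\epsilon$ for $K\le k\le2K$. Since $\delta$ is arbitrarily small, the theorem follows. ∎

## V. Upper Bound Proofs

In this section there is no intercept. The Huber terms are quadratic between their breakpoints, and these breakpoints move as $\mu$ decreases. The main step is to show that the iterates cannot follow a moving breakpoint across too many cells.

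**Theorem 4 (Improved Rate for Two Predictors).** *For every $d\in(0,1)$,*
$$R_2(K)\lesssim K^{-2/3+d}+K^{-1/2}.$$

*Proof.* Put $\mu=K^{-d}$. Suppose that $\|\kappa^k\|\ge\epsilon\ge C_0K^{-1/2}$ for all $k\in[K,2K]$, where $C_0$ is a large constant. By (4),
$$E_{k-1}-E_k\gtrsim\mu\|\kappa^k\|^2. \tag{17}$$
For $j\le k$ in this range, let $\Delta_{jk}=\mu_{j+1}-\mu_{k+1}$. Then
$$\Delta_{jk}\lesssim\mu(k-j)/K\lesssim C_0^{-2}(E_j-E_k). \tag{18}$$
Weak convexity at $w^j$ and (5) give
$$E_j-E_k\le\|\kappa^j\|\|w^j-w^k\|+\tfrac\rho2\|w^j-w^k\|^2+\Delta_{jk}/4 .$$
For large $C_0$, (18) absorbs the last term, so
$$\Delta_{jk}\le E_j-E_k\lesssim\|\kappa^j\|\|w^j-w^k\|+\|w^j-w^k\|^2. \tag{19}$$

For $t\ge\epsilon$, let $\mathcal I_t=\{k\in[K,2K]:t\le\|\kappa^k\|<2t\}$. We claim that
$$|\mathcal I_t|\lesssim(\mu t)^{-3/2}. \tag{20}$$
Summing over $t=\epsilon,2\epsilon,4\epsilon,\dots$ then gives $K\lesssim(\mu\epsilon)^{-3/2}$, which proves the theorem.

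For $t\ge\mu$, (20) follows directly from (17). For $t<\mu$, put $r=\sqrt{\mu t}\in[t,\mu]$. Cover the iterates by a grid of $O(r^{-2})$ squares of side $r$. For each square $Q$ containing iterates indexed by $\mathcal I_t$, let $j=j(Q)$ and $k=k(Q)$ be the first and last such indices. By (17),
$$|\mathcal I_t|\lesssim r^{-2}+\frac1{\mu t^2}\sum_Q\big(E_{j(Q)}-E_{k(Q)}\big). \tag{21}$$

*The decrease within one square:* Only $O(1/r)$ squares meet a break line of the penalty. By (19), together they contribute $O(r)$ to the sum.

In any other square, call a sample with $x_i\ne0$ *active* if one of the lines $y_i-x_i^\top w=\pm\mu_{j(Q)+1}$ meets $Q$. Put $m_Q=n^{-1}\sum_{i\text{ active}}\|x_i\|^2$. Apart from the active terms, $F_{\mu_{j+1}}$ is quadratic on $Q$.

Apply the trapezoidal rule to its derivative along $[w^j,w^k]$. The rule is exact for the quadratic part, and its error on the active terms is $O(r^2m_Q/\mu)$. By (5), the gradients at the endpoints are $\kappa^j$ and $\kappa^k+O(\Delta_{jk}/\mu)$. Hence
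$$E_j-E_k\lesssim tr+r^2m_Q/\mu+(1+r/\mu)\Delta_{jk}.$$
Since $r\le\mu$, (18) again absorbs the last term.

*Counting active squares:* Fix a sample and one of the two signs, and put $a=\|x_i\|$. After exchanging the coordinates if needed, $|x_{i,1}|\ge a/\sqrt2$. Suppose the sample is active with this sign in two squares $Q,Q'$ of one horizontal row, whose centers are at distance $u\ge r$. By (19) and $t\le r$,
$$au/\sqrt2-\sqrt2ar\le|\mu_{j(Q)+1}-\mu_{j(Q')+1}|\lesssim u^2 .$$
Thus either $u\le4r$ or $u\gtrsim a$. Each row has bounded length, so it contains $O(1+1/a)$ such squares. There are $O(1/r)$ rows, and therefore
$$\sum_Qm_Q\lesssim\frac1{rn}\sum_i\big(\|x_i\|^2+\|x_i\|\big)\lesssim\frac1r .$$
The sum in (21) is consequently $\lesssim r+t/r+r/\mu\lesssim\sqrt{t/\mu}$. This proves (20). ∎

Theorems 2 and 4, together with Lemma 1, determine the exponent of $R_2(K)$ for all $d\ge1/6$.

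**Remark 2.** The experiments of [1] compare FSPG with FHPG, the variant with constant parameters. If $\mu_k$ and $\eta_k$ are held at $\mu_K$ and $\eta_K$, then $\Delta_{jk}$ and the term $C/k$ in (4) vanish. The proof above then gives $O(K^{-2/3+d})$ for every $d$. Since $3(1-d)/5<2/3-d$ exactly when $d<1/6$, Theorem 3 shows that the worst-case rate of FSPG is polynomially worse than that of FHPG throughout this range.

With one predictor, the iterates cannot reverse direction without a small sub-gradient.

**Theorem 5 (One Predictor).** *For every $d\in(0,1)$, $R_1(K)\asymp K^{-(1-d)}$.*

*Proof.* Suppose that $|\kappa^k|\ge\epsilon\ge C_0/K$ on $[K,2K]$, with $C_0$ large. For $K\le k<2K$, let $u=w^{k+1}-w^k$. The convex function minimized in round $k+1$ has sub-gradient $\kappa^k$ at $w^k$, so $\kappa^ku\le0$.

The derivative of $L_{\mu_{k+1}}$ is non-decreasing and $1/\eta_{k+1}$-Lipschitz. By (3) and (5), $\kappa^{k+1}=-\vartheta u/\eta_{k+1}+O(1/K)$ for some $\vartheta\in[0,1]$. It follows that $|u|\ge\eta_{k+1}\epsilon/2$, and that $\kappa^k$, $\kappa^{k+1}$ and $-u$ have the same sign. All steps therefore point in one direction. Since the iterates are bounded, $\epsilon K^{1-d}\lesssim1$.

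For the lower bound, apply Lemma 2 with $\nu=0$, $\psi=-\epsilon w$ and $\varsigma=\epsilon/2$, where $\epsilon=cK^{-(1-d)}$. Start at the center of $\Omega$. For small $c$, (8) keeps the iterates in $\Omega$ through round $2K$, and there $|\kappa^k|\ge\epsilon/2$. ∎

## VI. Conclusion

Uniformly over well-conditioned data, neither exponent of [1] can be improved once there are three predictors. With two predictors and no intercept, the sub-gradient exponent improves exactly when $d<1/3$. The improved value $2/3-d$ holds down to $d=1/6$ and fails below it, where the schedule can keep the iterates circulating.

Two questions remain open. For $P=2$ and $d<1/6$, the exponent is only located between $1/2$ and $3(1-d)/5$. We also do not know whether the upper bounds of Section V hold with an intercept.
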